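# Interval valued steepest descent on Hadamard manifolds: generic local efficiency and the Hessian bound it requires

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nguyen, Chang, Hu and Chen proposed a steepest descent method with Armijo parameter $\beta$ for interval valued optimization on Hadamard manifolds. Their convergence proof shows that accumulation points are critical when the initial level set is bounded. We study when the method reaches a locally efficient point, without convexity. For a generic objective with smooth endpoints, every run with a bounded level set converges. From almost every such starting point the convergence is linear and the limit is strictly locally efficient, provided the Hessian eigenvalues of the endpoints are below $2(1-\beta)$ on the level set. No choice of $\beta$ permits a bound above $2$. Given $L>2$, $\beta\in(0,1)$ and a Hadamard manifold of dimension at least $7$, we construct an open set of objectives for which an open set of starting points is attracted to a point that is not locally efficient, although the Hessians are bounded by $L$ on the level sets concerned. A safeguard using $O(\log k)$ Hessian evaluations in $k$ iterations removes the Hessian restriction from the positive result.

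**Keywords:** Hadamard manifold; interval valued function; steepest descent; efficient point; saddle point.

## 1. Introduction

An interval valued objective $f=[\underline f,\overline f]$ describes a cost known only through a lower and an upper bound. Intervals are only partially ordered, so one looks for efficient points, whose value cannot be improved in this order. Nguyen, Chang, Hu and Chen [1] developed a steepest descent method for such problems on Hadamard manifolds.

Their convergence result [1, Theorem 3.4] states that, on a bounded level set, accumulation points exist and are efficient. Its proof establishes that they are *critical*. Global efficiency cannot hold in general: if $f=[\phi,\phi+1]$, the method is gradient descent for $\phi$, and it may end at a non-global local minimizer. The natural target is therefore local efficiency. Convergence of the whole sequence and constant stepsizes are listed as open problems in [1].

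For smooth endpoints the method is the two-objective case of the Fliege–Svaiter method [2]. On manifolds, full convergence to a critical point is known for quasi-convex objectives under nonnegative curvature [3] or a lower curvature bound [4]. Wang, Wang and Li [5] need quasi-convexity only near an accumulation point. They also obtain a linear rate if that point is assumed to be locally weakly efficient and to satisfy a Kurdyka–Łojasiewicz type inequality. These results do not decide whether a nonconvex run ends at a locally efficient point.

For real valued objectives, gradient descent with short constant steps avoids strict saddles from almost every start [6,7]. Muşat and Boumal [8] prove this in $\mathbb R^n$ for almost every constant stepsize, however large. They also treat a modified Armijo rule and Riemannian extensions. For projected gradient descent, a particular objective for which avoidance fails is given in [9]. The critical set of a generic pair of functions was studied by Smale [10] and Wan [11].

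In this paper we introduce a generic class of smooth objectives, called *regular* (Theorem 2.1). Assuming a bounded initial level set, we prove the following.

- For a regular objective, the whole sequence converges and has finite length (Theorem 3.1).
- For a regular objective and almost every start, the limit is strictly locally efficient and the rate is linear, provided the Hessian eigenvalues at the limit are below $2(1-\beta)$. A safeguarded algorithm needs no such proviso (Theorem 3.2).
- In dimension at least $7$, this conclusion fails for the original algorithm on an open set of objectives, for every Hessian bound $L>2$ and every $\beta$ (Theorem 4.1).

Thus, in dimension at least $7$, the number $2$ is the supremum of the Hessian bounds under which some Armijo parameter guarantees almost sure local efficiency for regular objectives. The failure occurs with a constant stepsize and survives perturbation of the objective, the stepsize and the start. The result of [8] on almost every stepsize therefore has no interval analogue.

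We take the passage from local to global null sets from [6–8], and we derive rates from Łojasiewicz inequalities in the usual way [12]. The centre-stable manifold theorem used in [6–8] does not cover two kinds of points that occur for generic interval objectives: cusps, which have no unstable eigenvalue, and saddles at which the iteration map is not differentiable. We treat these by comparing two orbits directly.

Section 2 gives the background and proves genericity. Section 3 contains the convergence theorems, and Section 4 shows that the Hessian bound is needed. Section 5 lists the remaining questions.

## 2. Preliminaries

### 2.1. Intervals and Riemannian interval valued functions

Throughout, $M$ is a Hadamard manifold of dimension $n\ge2$. Smooth means $C^\infty$, and a null set is a set of volume zero. We write $a^\pm=\max\{\pm a,0\}$. The letters $c,C$ denote positive constants that may change from line to line.

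For compact intervals, $A\preceq_{LU}B$ means that each endpoint of $A$ is at most the corresponding endpoint of $B$. We write $A\prec_{LU}B$ if also $A\neq B$. A Riemannian interval valued function (RIVF) $f=[\underline f,\overline f]$ is *smooth* if both endpoints are smooth. Put
$$w=\overline f-\underline f,\qquad f_\lambda=\underline f+\lambda w,$$
and let $\Lambda(x)$ be the largest of the eigenvalues of $\operatorname{Hess}\underline f(x)$ and $\operatorname{Hess}\overline f(x)$. The gH-directional derivative $f'(x,v)$ is the interval with ends $d\underline f(x)v$ and $d\overline f(x)v$. Its upper endpoint is denoted by $\overline{f'}(x,v)$.

**Definition 2.1.** A point $p$ is *critical* if $0\in f'(p,v)$ for all $v\in T_pM$, or equivalently if $df_\lambda(p)=0$ for some $\lambda\in[0,1]$. It is *locally efficient* if no $x$ near $p$ satisfies $f(x)\prec_{LU}f(p)$. It is *strictly locally efficient* if
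$$\max\{\underline f(x)-\underline f(p),\ \overline f(x)-\overline f(p)\}\ge c\,d(x,p)^2\quad\text{for all $x$ near $p$}.\tag{1}$$

The steepest descent direction $v(x)$ minimizes $\overline{f'}(x,v)+\frac12\|v\|^2$ over $T_xM$. It is continuous and vanishes exactly at the critical points. Moreover,
$$v(x)=-\operatorname{grad}f_\lambda(x),\qquad \overline{f'}(x,v(x))=-\|v(x)\|^2,\tag{2}$$
where $\lambda\in[0,1]$ minimizes $\|\operatorname{grad}f_\lambda(x)\|$; see [2–4]. If $dw(x)\ne0$, this $\lambda$ is the point of $[0,1]$ nearest to
$$\tilde\lambda(x)=-\langle\operatorname{grad}\underline f,\operatorname{grad}w\rangle/\|\operatorname{grad}w\|^2 .$$
We set $G_t(x)=\exp_x(tv(x))$.

Let $p$ be critical with $dw(p)\neq0$. Then exactly one $\lambda_p\in[0,1]$ satisfies $df_{\lambda_p}(p)=0$. We call $p$ an *inner point* if $0<\lambda_p<1$ and an *end point* otherwise. At an end point we always take $\lambda_p=0$. The other case follows by exchanging $\underline f$ and $\overline f$, since the sign of $w$ plays no role in the analysis. Put
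$$\ell=f_{\lambda_p}-f_{\lambda_p}(p),\qquad y=w-w(p),$$
and let $N_p$ be the hypersurface $\{y=0\}$ near $p$. Let $\Pi$ be the projection of $\mathbb R^n$ onto the half-space of vectors with nonpositive last coordinate.

**Lemma 2.1.** *The following hold near $p$.*

(i) *If $p$ is inner, then $dw(v)=0$. In any chart $x=(z,y)$ centred at $p$,*
$$G_t(x)=x+t(V(x),0)+Q(x,tV(x)),\qquad V=-B^{-1}\nabla_z\ell .$$
*Here $B(x)$ is the Gram matrix of the vectors $\partial_{z_i}$, and $Q$ is smooth with $Q(x,V)=O(|V|^2)$.*

(ii) *If $p$ is an end point, then $v$ is the projection of $-\operatorname{grad}\ell$ onto $\{dw\le0\}$. In normal coordinates at $p$ whose last axis points along $\operatorname{grad}w(p)$,*
$$G_t(x)=\Psi\big(x,t\,\Pi(-\gamma(x))\big).$$
*Here $\Psi$ and $\gamma$ are smooth, $\Psi(x,d)=x+d+O(|x|^2+|d|^2)$, and $\gamma(x)=Hx+O(|x|^2)$ with $H=\operatorname{Hess}\ell(p)$.*

**Proof:** In (i) we have $0<\tilde\lambda<1$ near $p$, so $-v$ is the gradient of $\ell$ along the level sets of $w$. The formula is the Taylor expansion of the exponential map.

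In (ii) we have $\tilde\lambda<1$ near $p$, so $v=-\operatorname{grad}\ell-\tilde\lambda^+\operatorname{grad}w$. This is the stated projection. Extend the coordinate basis at $p$ to a smooth orthonormal frame $(e_i)$ with $e_n$ along $\operatorname{grad}w$. Let $\gamma$ list the components of $\operatorname{grad}\ell$ in this frame, and put $\Psi(x,d)=\exp_x(\sum d_ie_i(x))$. ∎

We use three known results.

**Lemma 2.2.**

(i) ([13, Theorem 5.1]; see [8, Theorem 5]) *Let $G$ be $C^1$ near a fixed point $p$, and let $DG(p)$ have an eigenvalue of modulus greater than $1$. Then $p$ has a neighbourhood $U$ such that the points whose forward orbit stays in $U$ form a null set.*

(ii) (Parametric transversality [14]) *If $\Phi(x,P)$ is a smooth submersion and $Y$ is a submanifold of its target, then $\Phi(\cdot,P)$ is transversal to $Y$ for almost every $P$.*

(iii) (Morse lemma with parameters [15]) *If $\ell(z,y)$ is smooth, $\nabla_z\ell(0)=0$ and $\nabla^2_z\ell(0)$ is invertible, then a $y$-dependent local change of $z$ gives $\ell=\frac12\sum\pm z_i^2+\psi(y)$.*

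### 2.2. Regular interval valued functions

**Definition 2.2.** A smooth RIVF is *regular* if the following hold.

- **(R1)** Its endpoints are Morse functions without a common stationary point. In particular, $dw\neq0$ at every critical point.
- **(R2)** At each critical point $p$ the Hessian of $\ell|_{N_p}$ is nonsingular, apart from at most countably many inner points, called *cusps*. At a cusp, $\ell|_{N_p}=\frac13s^3+\frac12\sum\pm\xi_i^2$ in some chart $z=(s,\xi)$.
- **(R3)** For $t=1,\frac12,\frac14,\dots$, the preimage under $G_t$ of every null set is null.

Identify $M$ with $\mathbb R^n$ by an exponential map. Let $\mathcal P$ be the set of interval polynomials $P=[\underline P,\overline P]$ whose endpoints have degree at most $4$. This is a finite-dimensional convex cone, and $[0,1+|x|^4]$ is an interior point.

**Theorem 2.1.** *Let $f$ be a smooth RIVF and $\chi$ a positive smooth function. Then $f+\chi P$ is regular for almost every $P\in\mathcal P$. In particular, regular RIVFs are dense among smooth RIVFs for the uniform $C^2$ distance between endpoints.*

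**Proof:** For each $x$, the $3$-jet at $x$ of the pair $f+\chi P$ is a surjective affine function of the coefficients of $P$. Fix countably many submanifolds of the jet space. By Lemma 2.2(ii), for almost every $P$ the jet map misses those of codimension greater than $n$, and meets those of codimension $n$ at countably many points at most.

A common stationary point of the endpoints has codimension $2n$. A degenerate stationary point of one endpoint has codimension at least $n+1$. This gives (R1).

Where $dw\ne0$, we may locally solve $w=\text{const}$ for one coordinate. The $3$-jet of the restriction of $\underline f$, in the other $n-1$ coordinates, depends smoothly on the $3$-jet of the pair. This dependence is a submersion, because we may add to $\underline f$ polynomials in those coordinates. Stationarity of the restriction imposes $n-1$ conditions, and the degenerate cases have the following total codimensions.

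| Degeneracy of the restriction | Codimension |
|---|---|
| Hessian of corank one | $n$ |
| Corank one, with the cubic term vanishing on the kernel | $n+1$ |
| Corank at least two | $\ge n+2$ |
| Singular Hessian, with $d\underline f=0$ or $d\overline f=0$ | $\ge n+1$ |

So for almost every $P$ the last three cases do not occur, and the first occurs at most countably often. Lemma 2.2(iii), with the kernel coordinate as parameter, then gives the normal form in (R2).

At each point, $G_t$ agrees with one of the three smooth maps $x\mapsto\exp_x(tX(x))$, where $X$ is $-\operatorname{grad}\underline f$, $-\operatorname{grad}\overline f$ or $-\operatorname{grad}\underline f-\tilde\lambda\operatorname{grad}w$. The last is defined where $dw\neq0$. Fix $x$ and the $1$-jet of the pair at $x$. Then $\nabla X(x)$ is linear in the two Hessians, so the Jacobian determinant of the map is a polynomial in them.

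If both Hessians vanish, the differential sends $\xi$ to $J(1)$, where $J$ is the Jacobi field with $J(0)=\xi$ and $J'(0)=0$. Nonpositive curvature makes $\|J\|^2$ convex, so $\|J(1)\|\ge\|\xi\|$. Hence the polynomial is nonzero. By Fubini's theorem, for almost every $P$ the three Jacobians are nonzero almost everywhere on their domains, for all dyadic $t$. The inverse function theorem gives (R3).

For density, use a partition of unity to choose $\chi$ so that its products with the monomials of degree at most $4$ are $C^2$-bounded. Then take $P$ small. ∎

We call a critical point of a regular RIVF *stable* if it is an inner point where $\ell|_{N_p}$ has positive definite Hessian, or an end point where $\ell$ has positive definite Hessian.

**Lemma 2.3.** *Stable critical points are strictly locally efficient.*

**Proof:** This is clear at an end point. At an inner point, $d\ell(p)=0$ gives
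$$|\ell(z,y)-\ell(z,0)|\le C|x||y|.\tag{3}$$
The left side of (1) equals $\ell+\max\{-\lambda_py,(1-\lambda_p)y\}$. It is therefore at least $c|z|^2+(c-C|x|)|y|$, which proves (1). ∎

## 3. Steepest descent method on Hadamard manifolds

### 3.1. Full convergence

Consider the problem $\min_{x\in M}f(x)$ for a smooth RIVF $f$.

**Assumption 3.1.** The set $\Omega_{x_0}=\{x\in M: f(x)\preceq_{LU}f(x_0)\}$ is bounded.

**Algorithm 3.1** ([1]). *Require:* $x_0\in M$ and $\beta\in(0,1)$. Set $\tau=1$. For $k=0,1,\dots$:

1. Compute $v_k=v(x_k)$.
2. Let $t_k$ be the largest $t\in\{\tau,\tau/2,\tau/4,\dots\}$ such that
$$f(\exp_{x_k}(tv_k))\preceq_{LU}f(x_k)+\beta t\,\overline{f'}(x_k,v_k).\tag{4}$$
3. Set $x_{k+1}=\exp_{x_k}(t_kv_k)$.

**Algorithm 3.2** (safeguarded version). Proceed as in Algorithm 3.1, with one addition. At the start of iterations $k=1,2,4,8,\dots$, halve $\tau$ if $\tau\Lambda(x_k)>1-\beta$.

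A *run* is a sequence generated by either algorithm under Assumption 3.1. A run that reaches a critical point stays there.

**Remark 3.1.** The derivative in the line search of [1] is read here as its upper endpoint. With the whole interval $f'(x_k,v_k)$, the test may have no solution. An example is $f(x)=[x,3x+1]$ near $0\in\mathbb R$ with $\beta=\frac12$.

By (2) and Taylor's formula,
$$\text{(4) holds if } t\Lambda\le2(1-\beta)\text{ on the trial geodesic segment.}\tag{5}$$

**Theorem 3.1.** *If $f$ is regular, every run converges to a critical point $p$. The tail length $\sum_{j\ge k}d(x_j,x_{j+1})$ is $O(1/k)$ if $p$ is a cusp. Otherwise it is $O(\vartheta^k)$ for some $\vartheta<1$.*

**Proof:** The iterates lie in the compact set $\Omega_{x_0}$, so all trial segments lie in one compact set. Hence $\tau$ is halved only finitely often, and $\inf t_k>0$ by (5). Each endpoint of $f$ decreases by at least $c\|v_k\|^2$ at step $k$, so $v_k\to0$.

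The accumulation points therefore form a nonempty connected set of critical points, on which $f$, and hence $w$, is constant. By (R2), a critical point $p$ is isolated among the critical points in $N_p$. Thus $x_k$ converges to a critical point $p$.

Put $\ell_k=\ell(x_k)$ and $y_k=y(x_k)$. Then $\ell_k\downarrow0$, and
$$\ell_k-\ell_{k+1}\ge c\|v_k\|^2,\qquad \sum_{j\ge k}\|v_j\|^2\le C\ell_k.\tag{6}$$
We claim that for large $k$,
$$\ell_k^{\theta}\le C\|v_k\|,\tag{7}$$
where $\theta=\frac23$ at a cusp and $\theta=\frac12$ otherwise.

*Case (i): $p$ is inner.* Since $dw(v_k)=0$, we have $|y_{k+1}-y_k|\le C\|v_k\|^2$. By (6), (3) and Lemma 2.1(i), for large $k$,
$$|y_k|\le C\ell_k,\qquad 0\le \ell_k\le2\ell(z_k,0),\qquad |\nabla_z\ell(z_k,0)|\le C(\|v_k\|+\ell_k).\tag{8}$$
Condition (R2) gives $|\ell(z,0)|^\theta\le C|\nabla_z\ell(z,0)|$. Hence $\ell_k^\theta\le C(\|v_k\|+\ell_k)$, which implies (7).

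*Case (ii): $p$ is an end point.* Now $dw(v_k)\le0$, so $y_{k+1}\le y_k+C\|v_k\|^2$. Summing gives $y_k\ge-C\ell_k$. By (R1), (R2) and Lemma 2.2(iii), we may write
$$\ell=\tfrac12\sum\pm z_i^2+\psi(y),\qquad \psi(0)=\psi'(0)=0\ne\psi''(0).$$
The projection property of $v$ gives $-d\ell(\xi)\le\|v\|\|\xi\|$ whenever $dw(\xi)\le0$. Taking $\xi=\pm\partial_{z_i}$ and $\xi=-\partial_y$ yields $|z_k|\le C\|v_k\|$ and $\psi'(y_k)\le C\|v_k\|$.

If $\psi''(0)<0$, then $\psi(y_k)\le0$. If $\psi''(0)>0$, then $-C\ell_k\le y_k\le C\|v_k\|$. In both cases $\ell_k\le C(\|v_k\|^2+\ell_k^2)$, which implies (7).

Now (6) and (7) give $\ell_k-\ell_{k+1}\ge c\ell_k^{2\theta}$. For $\theta=\frac12$, both $\ell_k$ and $\|v_k\|$ decay geometrically. For $\theta=\frac23$, we get $\ell_{k+1}^{-1/3}\ge\ell_k^{-1/3}+c$ unless the run has terminated. Therefore
$$\sum_{j\ge k}\|v_j\|^2\le C\ell_k=O(k^{-3}).\tag{9}$$
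The Cauchy–Schwarz inequality gives $\sum_{k\le j<2k}\|v_j\|=O(1/k)$. Summing over dyadic blocks completes the proof. ∎

### 3.2. Local efficiency of the limit

In the next two lemmas, $f$ is regular, $t>0$, and $p$ is a critical point with $t\Lambda(p)<2$. A *$t$-run* is a run with $t_k=t$ for all large $k$.

**Lemma 3.1.** *If $p$ is an end point that is not stable, there is a null set which every $t$-run converging to $p$ enters.*

**Proof:** Use the coordinates of Lemma 2.1(ii). For small $\varepsilon>0$, consider the Borel set
$$W=\Big\{x:\ \sum_{k\ge0}(k+1)|G_t^k(x)|\le\varepsilon\Big\}.$$
By Theorem 3.1, every $t$-run converging to $p$ enters $W$.

Let $x_k,x_k'$ be two $G_t$-orbits starting in $W$. Put
$$\delta_k=x_k-x_k',\qquad \Delta_k=\Pi(-\gamma(x_k))-\Pi(-\gamma(x_k')),\qquad \rho_k=|x_k|+|x_k'|.$$
Lemma 2.1(ii) and the firm nonexpansiveness of $\Pi$ give
$$\delta_{k+1}=\delta_k+t\Delta_k+O(\rho_k|\delta_k|),\qquad |\Delta_k|^2\le-\langle H\delta_k,\Delta_k\rangle+C\rho_k|\delta_k|^2 .$$
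Hence the quadratic form $q(\delta)=\langle H\delta,\delta\rangle$ satisfies
$$q(\delta_{k+1})\le q(\delta_k)-t(2-t\Lambda(p))|\Delta_k|^2+C\rho_k|\delta_k|^2 .$$
Let $S_k=\sum_{j<k}|\Delta_j|^2$. The recursion for $\delta_k$, with the Gronwall and Cauchy–Schwarz inequalities, gives $|\delta_k|^2\le C(|\delta_0|^2+kS_k)$. Summing, we obtain
$$q(\delta_N)\le q(\delta_0)-cS_N+C\varepsilon(|\delta_0|^2+S_N),$$
with constants independent of $N$ and of small $\varepsilon$. Take $C\varepsilon<c$ and let $N\to\infty$. This gives $q(\delta_0)\ge-C\varepsilon|\delta_0|^2$.

By (R1), $H$ has an eigenvector with a negative eigenvalue. For small $\varepsilon$, each line parallel to it meets $W$ at most once. So $W$ is null by Fubini's theorem. ∎

At a cusp there need not be an expanding direction. We show instead that two orbits which initially differ only in the width cannot both converge to it.

**Lemma 3.2.** *If $p$ is a cusp with $\ell(z,0)=\frac13s^3+\frac12|\xi|^2$, there is a null set which every $t$-run converging to $p$ enters.*

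**Proof:** Use the notation of Lemma 2.1(i). Let $W$ be the Borel set of points whose $G_t$-orbit $x_k$ converges to $p$, stays in $\{|x|\le\varepsilon\}$, and satisfies
$$\sum_{k\ge0}\Big((k+1)^{5/2}|V(x_k)|^2+s_k^-+|y_k|\Big)\le\varepsilon.\tag{10}$$

Along a run converging to $p$, the first and third terms are summable by (8) and (9). From $\ell(z_k,0)\ge0$ and (8) we also get
$$(s_k^-)^3\le\tfrac32|\xi_k|^2\le C(\|v_k\|^2+\ell_k^2).$$
Hölder's inequality and (9) then give $\sum_{N\le k<2N}s_k^-=O(N^{-1/3})$. So the second term is summable too, and every $t$-run converging to $p$ enters $W$.

Take two orbits $x_k,x_k'$ starting in $W$ with $z_0=z_0'$. Put
$$\zeta_k=z_k-z_k',\qquad \eta_k=y_k-y_k',\qquad \bar\eta=\sup_k|\eta_k|,\qquad \Delta_k=V(x_k)-V(x_k'),$$
$$m_k=|V(x_k)|+|V(x_k')|,\qquad \varepsilon_k=m_k+s_k^-+(s_k')^-+|y_k|+|y_k'| .$$
By (10), $\sum\varepsilon_k\le C\sqrt\varepsilon$. All constants below are independent of small $\varepsilon$. Define
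$$D_k=B(x_k)^{-1}\operatorname{diag}\big(s_k^++(s_k')^+,\,I\big).$$
Since $\nabla_z\ell(z,0)=(s^2,\xi)$, we have
$$\nabla_z\ell(x_k)-\nabla_z\ell(x_k')=\operatorname{diag}(s_k+s_k',I)\,\zeta_k+O(|y_k||\zeta_k|+|\eta_k|).$$
Together with Lemma 2.1(i), this gives
$$\Delta_k=-D_k\zeta_k+O(\varepsilon_k|\zeta_k|+\bar\eta),\qquad \zeta_{k+1}=(I-tD_k)\zeta_k+O(\varepsilon_k|\zeta_k|+\bar\eta),\tag{11}$$
$$|\eta_{k+1}-\eta_k|\le C\big(m_k|\Delta_k|+m_k^2(|\zeta_k|+\bar\eta)\big).\tag{12}$$

Let $\|\cdot\|_k$ be the norm defined by $B(x_k)$. The operator $D_k$ is self-adjoint and positive semidefinite for the associated inner product. For small $\varepsilon$, the eigenvalues of $tD_k$ are at most a constant below $2$, because $t\Lambda(p)<2$. Hence
$$\|(I-tD_k)\zeta\|_k^2\le\|\zeta\|_k^2-c|D_k\zeta|^2 .$$
Also $B(x_{k+1})=B(x_k)+O(m_k)$. With $a_k=\|\zeta_k\|_k$, we deduce from (11) that
$$a_{k+1}\le(1+C\varepsilon_k)a_k+C\bar\eta,\qquad c|\Delta_k|^2\le a_k^2-a_{k+1}^2+C(\varepsilon_ka_k^2+a_k\bar\eta+\bar\eta^2).$$

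Since $a_0=0$, the first inequality gives $a_k\le Ck\bar\eta$. The second then gives $\sum_{k<N}|\Delta_k|^2\le CN^2\bar\eta^2$. Summing over dyadic blocks, we get
$$\sum_k(k+1)^{-5/2}|\Delta_k|^2\le C\bar\eta^2.$$
As $\eta_k\to0$, (12), (10) and the Cauchy–Schwarz inequality yield
$$\bar\eta\le\sum_k|\eta_{k+1}-\eta_k|\le C\sqrt\varepsilon\,\bar\eta .$$
For small $\varepsilon$ this forces $\bar\eta=0$, so $x_0=x_0'$. Thus $W$ meets each line $z=\text{const}$ at most once, and $W$ is null. ∎

**Theorem 3.2.** *Let $f$ be regular. There is a null set $Z\subset M$ with the following property. Let $x_0\notin Z$ satisfy Assumption 3.1, let $\beta\in(0,1)$, and let $p$ be the limit of the run. Suppose that either*

(i) *Algorithm 3.1 is used and $\Lambda(p)<2(1-\beta)$, or*

(ii) *Algorithm 3.2 is used.*

*Then $p$ is strictly locally efficient, and $d(x_k,p)=O(\vartheta^k)$ for some $\vartheta<1$.*

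**Proof:** In case (ii), the final value of $\tau$ satisfies $\tau\Lambda(p)\le1-\beta$. So in both cases $\tau\Lambda(p)<2(1-\beta)$, and by (5) the run is a $\tau$-run.

Fix $t\in\{1,\frac12,\frac14,\dots\}$. A critical point $p$ with $t\Lambda(p)<2$ that is not stable is of one of three kinds.

- It is an end point, covered by Lemma 3.1.
- It is a cusp with only plus signs, covered by Lemma 3.2.
- It is an inner point at which $\nabla_z^2\ell$ has a negative eigenvalue.

There are at most countably many points of the first two kinds. Near a point of the third kind, $G_t$ is smooth. Its differential at that point is block triangular, with diagonal blocks $I-tB^{-1}\nabla_z^2\ell$ and $1$, so it has an eigenvalue greater than $1$. Lemma 2.2(i) applies, and countably many of the resulting neighbourhoods cover all points of this kind.

Taking the union over $t$, we obtain one null set $Z_0$. It is entered by every run that satisfies (i) or (ii) and whose limit is not stable. Let $Z$ be the union of $Z_0$ and its preimages under all finite compositions of the maps $G_{2^{-j}}$. By (R3), $Z$ is null. For $x_0\notin Z$ the limit is stable, and Lemma 2.3 and Theorem 3.1 finish the proof. ∎

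**Remark 3.2.** Constant stepsizes are included. Suppose that $tf$ is regular and $t\sup_M\Lambda<2$. By (5), the iteration with constant stepsize $t$ is Algorithm 3.1 for $tf$ with a small $\beta$, so Theorems 3.1 and 3.2 apply.

## 4. Necessity of the Hessian bound

We now make an end point that is not locally efficient attract an open set. A Hessian eigenvalue close to $2$ reverses the sign of a coordinate at every step. Two steps of the algorithm can therefore imitate a differential equation with feedback coefficients of both signs. We begin by constructing such an equation with a stable oscillation.

### 4.1. A piecewise linear oscillator

**Lemma 4.1.** *There are $\omega_i>0$ and $\mu_i\ne0$ such that the system*
$$\dot q_i=-\omega_iq_i+\mu_i(q_1+\dots+q_5-1)^+,\qquad i=1,\dots,5,\tag{13}$$
*has an asymptotically stable periodic orbit that meets $\{\sum q_i>1\}$.*

**Proof:** Let $\mathcal E$ be the five-dimensional space of functions $E(\theta)=P(\theta)e^{-\theta}$, where $P$ is a polynomial of degree at most $4$. For $F\in\mathcal E$, consider the differential equation in $\mathcal E$
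$$\dot E=E'+(E(0)-1)^+F.\tag{14}$$
While $E(0)\le1$, its flow is the translation $E\mapsto E(t+\cdot)$. We construct a return map on the section $\Sigma=\{E(0)=1,\ E'(0)>0\}$, and write $V=E'(0)$.

*Step 1: a return map with a jump.* Put
$$E_*(\theta)=\big(1+2\theta+2\theta^2+\tfrac43\theta^3\big)e^{-\theta},\qquad J(\theta)=\frac\theta T\,E_*(\theta-T),$$
with $T$ large. The cubic is the Taylor polynomial of $e^{2\theta}$. It is increasing and equals $-\frac13$ at $-1$. Consequently
$$E_*(0)=E_*'(0)=E_*''(0)=1,\qquad E_*(\theta)\le e^\theta,\qquad E_*(\theta)\le-\tfrac13e^{-\theta}\ \text{ for }\theta\le-1 .$$
Thus $E_*\in\Sigma$, $J\in\mathcal E$, $J(0)=0$ and $J'(0)<-1$.

For $E\in\Sigma$, first replace $E$ by $\tilde E=E+VJ$. Then translate $\tilde E$ until it returns to $\Sigma$, and call the result $R_T(E)$. To see that this is defined, choose $\sigma_0>0$ with $E_*'>0$ on $[-\sigma_0,\sigma_0]$. Restrict $E$ to a compact neighbourhood of $E_*$ in $\Sigma$ on which $Ve^{-\sigma_0}<1<VE_*(\sigma_0)$. For large $T$:

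- On $(0,T/2]$ we have $\tilde E(\theta)\le1+C\theta-V\theta e^{T/2}/(3T)<1$.
- On $[T/2,T-\sigma_0]$ we have $\tilde E\le o(1)+Ve^{-\sigma_0}<1$.
- On $[T-\sigma_0,T+\sigma_0]$, the function $\tilde E$ has positive derivative and crosses $1$.

Translation by $T$ tends to zero as an operator on $\mathcal E$. By the implicit function theorem, $R_T$ therefore converges in $C^1$, as $T\to\infty$, to
$$R_\infty(E)=VE_*(\sigma+\cdot),\qquad\text{where } VE_*(\sigma)=1 .$$
This map fixes $E_*$ and depends on $E$ only through $V$. The new value of $V$ is $E_*'(\sigma)/E_*(\sigma)$, whose derivative vanishes at $\sigma=0$. Hence $DR_\infty(E_*)^2=0$. For large $T$, the map $R_T$ thus has a fixed point at which its differential has spectral radius below $1$. Fix such a $T$.

*Step 2: realizing the jump.* We use the familiar approximation of an impact by a stiff spring. Choose $\kappa\in(-2,2)$ such that
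$$\varrho:=\exp\big(\pi\kappa/\sqrt{4-\kappa^2}\big)=|J'(0)|-1,$$
and let $F=\alpha^2J/|J'(0)|+\kappa\alpha e^{-\theta}$ with $\alpha$ large. In the region $E(0)\ge1$, put $X=\alpha(E(0)-1)$ and $t'=\alpha t$. Then (14) becomes
$$\frac{dX}{dt'}=E'(0)+\kappa X,\qquad \frac{dE}{dt'}=\frac{XJ}{|J'(0)|}+\frac1\alpha\big(E'+\kappa Xe^{-\theta}\big).$$
This linear system in $(X,E)$ depends smoothly on $1/\alpha$.

At $1/\alpha=0$ it gives $dV/dt'=-X$, so $X''-\kappa X'+X=0$. Starting from $X=0$ and $V=V_0>0$, the function $X$ next vanishes transversally, with $V=-\varrho V_0$. Over this interval $\int X\,dt'=(1+\varrho)V_0$, so $E$ has increased by exactly $V_0J$.

For large $\alpha$, the return map of (14) is therefore $C^1$-close to $R_T$. It has an attracting hyperbolic fixed point, which gives an asymptotically stable periodic orbit.

*Step 3: diagonalization.* The orbit crosses $\{E(0)=1\}$ twice, transversally. It thus persists under small changes of the operator $E\mapsto E'$, the vector $F$ and the functional $E\mapsto E(0)$. The operator is triangular with diagonal entries $-1$. Perturb it to have distinct negative eigenvalues $-\omega_i$. Then perturb the vector and the functional so that all their components in an eigenbasis are nonzero. Rescaling that basis gives (13). ∎

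**Lemma 4.2.** *There are $s,T>0$ and a compact set $K\subset\mathbb R^6$ with nonempty interior such that the time-$T$ map of*
$$\dot q_i=-\omega_iq_i+\mu_ig^+,\qquad \dot u=s(g^+-1),\qquad g=u+q_1+\dots+q_5,\tag{15}$$
*sends $K$ into its interior. Moreover, for $0\le t\le T$, all solutions starting in $K$ satisfy*
$$u-\sum_{i=1}^5\operatorname{sgn}(\mu_i)q_i<0.\tag{16}$$

**Proof:** Let $\Phi^t$ be the flow of (13). On the periodic orbit,
$$q_i(t)=\mu_i\int_0^\infty e^{-\omega_i\theta}\Big(\sum_jq_j(t-\theta)-1\Big)^+d\theta,$$
so $q_i$ has the sign of $\mu_i$. Choose a compact neighbourhood $K_0$ of the orbit, inside its basin, whose forward orbits satisfy $\sum\operatorname{sgn}(\mu_i)q_i>-\frac12$. For large $T$ we have $\Phi^T(K_0)\subset\operatorname{int}K_0$, and
$$m(q):=\int_0^T\Big(\sum_i\Phi_i^t(q)-1\Big)^+dt>0\quad\text{on }K_0 .$$
Choose $0<\rho_1<\rho_2$ with $\rho_1m<T<\rho_2m$ on $K_0$, and set
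$$K=\{(\rho q,-\rho):\ q\in K_0,\ \rho_1\le\rho\le\rho_2\}.$$

For $s=0$, the solution from $(\rho q,-\rho)$ is $(\rho\Phi^t(q),-\rho)$. For small $s>0$ it changes by $O(s)$ on $[0,T]$. So (16) holds, and $-q(T)/u(T)\in\operatorname{int}K_0$. Finally,
$$-u(T)=\rho+s\big(T-\rho\,m(q)\big)+O(s^2).$$
The term in parentheses is positive near $\rho_1$ and negative near $\rho_2$. Hence $-u(T)\in(\rho_1,\rho_2)$ for small $s$. ∎

### 4.2. An attracting saddle

On $\mathbb R^n$, with coordinates $x=(z,y)$, consider
$$\varphi(x)=\sum_{i=1}^{n-1}\frac{a_i}2(z_i+b_iy)^2-\frac\sigma2y^2,\qquad a_i>0,\ \sigma>0.\tag{17}$$
Let $H$ be its Hessian, which is nonsingular. Put $S(x)=x+\Pi(-Hx)$. By Lemma 2.1(ii), this is the first-order model of a unit step near an end point.

**Lemma 4.3.** *Let $n\ge7$, $L>2$ and $\beta\in(0,1)$. There are a function (17) with $\|H\|+2\sigma<L$, a linear form $r$, an integer $N\ge1$ and a compact set $K'\subset\{r=1\}$ with nonempty relative interior, such that every $x\in K'$ satisfies:*

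(i) *$0<r(S^{2N}x)<1$, and $S^{2N}x/r(S^{2N}x)$ lies in the relative interior of $K'$;*

(ii) *for $0\le j<2N$, the vector $d=\Pi(-HS^jx)$ satisfies $\langle Hd,d\rangle<2(1-\beta)|d|^2$.*

**Proof:** Take the data of Lemma 4.2, and put $h=T/N$ and $\sigma=hs$. For $i\le5$, set
$$a_i=\begin{cases}h\omega_i/2,&\mu_i<0,\\ 2-h\omega_i/2,&\mu_i>0,\end{cases}\qquad b_i=\sqrt{h|\mu_i|/a_i}.$$
Set $a_6=\varepsilon>0$ and $b_6=1$. For $i\ge7$, set $a_i=1$ and $b_i=0$. The $z$-block of $H$ is $\operatorname{diag}(a_i)$, and all other entries are $O(\sqrt h+\varepsilon)$. Hence $\|H\|+2\sigma<L$ for small $h$ and $\varepsilon$.

Put
$$q_i=a_ib_i(z_i+b_iy)\quad(i\le6),\qquad u=q_6-\sigma y,\qquad r=2\varepsilon q_6/\sigma .$$
Then $q_1,\dots,q_5,u,r$ and the $z_i$ with $i\ge7$ are linear coordinates. We have $\partial_y\varphi=g=u+q_1+\dots+q_5$. The map $S$ replaces $z_i$ by $z_i-a_i(z_i+b_iy)$ and $y$ by $y-g^+$. In the new coordinates it reads
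$$\begin{aligned}q_i&\mapsto(1-a_i)q_i-h|\mu_i|g^+\quad(i\le5), & u&\mapsto u-\tfrac12\sigma r+(\sigma-\varepsilon)g^+,\\ r&\mapsto(1-\varepsilon)r-2\varepsilon^2g^+/\sigma, & z_i&\mapsto0\quad(i\ge7).\end{aligned}\tag{18}$$
Let $K'$ be given by $r=1$, $(q_1,\dots,q_5,u)\in K$, and $|z_i|\le1$ for $i\ge7$.

First consider the formulas (18) with $\varepsilon=0$ and $r=1$. Take a compact neighbourhood of the solution arcs in Lemma 4.2 on which (16) holds. From a point of this neighbourhood, one step gives $g$ the new value
$$u-\sum\operatorname{sgn}(\mu_i)q_i+O(h),$$
which is negative for small $h$. Two steps therefore give
$$q_i\mapsto\big(1-\tfrac12h\omega_i\big)^2q_i+\big(1-\tfrac12h\omega_i\big)h\mu_ig^+,\qquad u\mapsto u+hs(g^+-1).$$
Up to $O(h^2)$, this is an Euler step of length $h$ for the Lipschitz system (15). By Gronwall's inequality, $2N$ steps approximate its time-$T$ map on $K$ within $O(h)$. Fix $N$ so large that they send $K$ into its interior.

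Now take $\varepsilon>0$ small. The formulas (18) are continuous in $\varepsilon$ at $0$, and $r(S^{2N}x)=1-2N\varepsilon+O(\varepsilon^2)$ uniformly on $K'$. This proves (i).

During these steps, the $z_6$-component of $d$ is $-q_6=-\sigma r/(2\varepsilon)$. All its other components stay bounded as $\varepsilon\to0$. Thus $d/|d|$ tends uniformly to minus the sixth basis vector. Since $H$ is bounded and $H_{66}=\varepsilon$, we get $\langle Hd,d\rangle/|d|^2\to0$. This proves (ii). ∎

**Theorem 4.1.** *Let $\dim M\ge7$, $L>2$ and $\beta\in(0,1)$. There is a nonempty set $\mathcal U$ of smooth RIVFs, open for the uniform $C^2$ distance, with the following property. For each $f\in\mathcal U$ there are a point $p$ and a nonempty open set $U\subset M$ such that:*

(i) *for $x_0\in U$, the set $\Omega_{x_0}$ is bounded, and both endpoint Hessians have norm less than $L$ on it;*

(ii) *for $x_0\in U$, Algorithm 3.1 takes $t_k=1$ for all $k$, and $d(x_k,p)=O(\vartheta^k)$ for some $\vartheta<1$;*

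(iii) *every neighbourhood of $p$ contains a point $x$ with $\underline f(x)<\underline f(p)$ and $\overline f(x)<\overline f(p)$.*

**Proof:** Take $\varphi$ from Lemma 4.3, and use global normal coordinates at a point $o\in M$. Choose a smooth function $\psi$ that vanishes near $0$, with $0\le\psi''\le2\sigma$ everywhere and $\psi''=2\sigma$ outside $[-1,1]$. Define $f^0$ by
$$\underline f^0(x)=\varphi(x)+\delta^2\psi(y/\delta),\qquad \overline f^0(x)=\underline f^0(x)+2+\sin y .$$
The function $\varphi+\psi(y)$ is coercive, so $\{\underline f^0\le\delta^2\}$ lies in a ball of radius $C\delta$. On this ball, both Riemannian Hessians equal $H+\psi''(y/\delta)\,dy^2+O(\delta)$. Fix $\delta$ so small that their norms are less than $L$ there. At $o$, both Hessians equal $H$.

Let $\mathcal U$ be a small $C^2$-neighbourhood of $f^0$, and let $f\in\mathcal U$. Since $H$ is nonsingular, $\underline f$ has a stationary point $p$ close to $o$. For $x_0$ near $p$ we have $\Omega_{x_0}\subset\{\underline f^0\le\delta^2\}$, which gives (i).

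The vector $\operatorname{grad}w(p)$ is close to $\partial_y$. We can therefore choose normal coordinates at $p$ as in Lemma 2.1(ii) in which both Hessians at $p$ are close to $H$. The vector $d_0=(b_1,\dots,b_{n-1},-1)$ satisfies $\langle Hd_0,d_0\rangle=-\sigma$ and $dw(p)d_0<0$. Hence both endpoints strictly decrease along $\exp_p(td_0)$ for small $t>0$. This proves (iii).

Let $\mathcal C=\{\rho x:x\in K',\ \rho>0\}$. The map $S$ is Lipschitz and positively homogeneous, and $K'$ is compact. By Lemma 4.3 there are $\eta>0$ and $\vartheta_0<1$ with the following property. If $x_0\in\mathcal C$ and $|x_{j+1}-Sx_j|\le\eta|x_j|$ for $j<2N$, then
$$x_{2N}\in\mathcal C,\qquad r(x_{2N})\le\vartheta_0\,r(x_0),\qquad |x_j|\le Cr(x_0)\quad(j\le 2N).\tag{19}$$
Moreover, for $j<2N$ the inequality in Lemma 4.3(ii) holds for every vector within $\eta|x_j|$ of $\Pi(-Hx_j)$ and every matrix within $\eta$ of $H$.

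Shrink $\mathcal U$, and then take a small ball around $p$, depending on $f$. By Lemma 2.1(ii), every $x$ in this ball satisfies three estimates:

- $|G_1(x)-Sx|\le\eta|x|$.
- The frame components of $v(x)$ are within $\eta|x|$ of $\Pi(-Hx)$.
- Along the geodesic from $x$ to $G_1(x)$, both Hessians are within $\eta$ of $H$ in the parallel transported frame.

Let $U$ be the interior of $\mathcal C\cap\{r<r_0\}$, with $r_0$ small. Applying (19) repeatedly, we see that the $G_1$-orbit of any $x_0\in U$ stays in the ball and converges geometrically to $p$. By (2), Taylor's formula and the inequality of Lemma 4.3(ii), the test (4) holds with $t=1$ at every point of this orbit. So the orbit is the sequence generated by Algorithm 3.1, which proves (ii). ∎

**Corollary 4.1.** *Let $\dim M\ge7$ and $L>0$. Consider the following assertion: for every regular $f$, and almost every $x_0$ such that $\Omega_{x_0}$ is bounded and $\Lambda\le L$ on $\Omega_{x_0}$, Algorithm 3.1 converges to a locally efficient point.*

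*If $L<2$, the assertion holds for every $\beta\in(0,1-L/2)$. If $L>2$, it fails for every $\beta\in(0,1)$.*

**Proof:** The first statement follows from Theorem 3.2. The second follows from Theorem 4.1, because $\mathcal U$ contains regular RIVFs by Theorem 2.1. ∎

**Remark 4.1.** Parts (ii) and (iii) of Theorem 4.1 use only closeness to $f^0$ near $o$. They therefore apply to $tf^0$ for all $t$ near $1$. The failure thus occurs for a whole interval of constant stepsizes, unlike the real valued case [8, Theorem 7].

## 5. Conclusions

For generic smooth objectives with bounded level sets, the partial convergence in [1, Theorem 3.4] improves to convergence of the whole sequence. Under the Hessian bound $2(1-\beta)$, or with the safeguard of Algorithm 3.2, almost every run converges linearly to a strictly locally efficient point. In dimension at least $7$, neither genericity nor the choice of $\beta$ extends this guarantee for the original algorithm to a Hessian bound above $2$.

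The following questions are not settled here.

- For a fixed $\beta$, does the assertion of Corollary 4.1 hold when $2(1-\beta)\le L\le2$?
- What is the smallest dimension in which the failure in Theorem 4.1 occurs?
- Which of these results extend to gH-differentiable objectives whose endpoints are not smooth?
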